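# A Short Proof of the Sample Complexity Bound for Pareto Front Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the elimination algorithm of Auer, Chiang, Ortner and Drugan (2016), which approximates the Pareto front of finitely many operating points from noisy samples. We give a short, self-contained proof of its correctness and sample complexity, with the original gaps and constants. The original analysis bounds the sampling time separately for several classes of points. We replace this by one argument: a point stays active only if it belongs to a close pair of nearly optimal points, and both members of such a pair have small gaps.

## 1 INTRODUCTION

With several objectives, the counterpart of the best arm of a bandit problem is the *Pareto front*, which consists of the undominated operating points. Auer et al. (2016) assign a gap to each point and show that an elimination algorithm approximates the front with a number of samples governed by the inverse squared gaps. This is their main result (their Theorem 4) and the subject of this paper.

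Later work has changed the algorithm or the model. Kone et al. (2023) obtain a sharper bound for an adaptive sampling rule, and Kone et al. (2024) treat a fixed budget. Elimination methods have been developed for ordering cones (Karagözlü et al., 2024), linear models (Kim et al., 2023; Kone et al., 2025), and groups of arms (Shahverdikondori et al., 2025). For the original theorem, we know of no earlier proof simpler than the original one.

That proof uses twelve lemmas. Four of them bound the sampling time, dealing in turn with termination, suboptimal points, optimal points not yet recognized, and optimal points kept for comparison with others. Our contribution is to remove this classification. The two tests that keep a point active are the same test on a *pair* of points, and one geometric inequality covers both members of the pair. The resulting proof has four short lemmas and uses no outside result except Hoeffding's inequality. It also covers a case that the original proof overlooks (Remark 7).

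Several ingredients are borrowed. The confidence bounds are those of Auer et al. (2016). So is the invariant that a far suboptimal point keeps a dominating point active (their Lemma 10), which recurs in Kone et al. (2025) and Shan et al. (2026). Signed gaps are used by Kone et al. (2023). The closest precursor of our geometric inequality is Lemma 1 of Kone et al. (2024), which expresses a slightly smaller variant of the gaps through comparisons with all other points.

Section 2 defines the gaps and proves the geometric inequality. Section 3 describes the setting, Section 4 states the algorithm and the theorem, and Section 5 gives the analysis.

## 2 PRELIMINARIES

There are $K\ge2$ operating points with mean vectors $\boldsymbol y_i=(y_i^1,\dots,y_i^D)\in\mathbb R^D$.

**Definition 1.** *Write $i\preceq j$ if $y_i^d\le y_j^d$ for all $d$. If also $\boldsymbol y_i\ne\boldsymbol y_j$, then $j$ dominates $i$. The Pareto front $P^*$ consists of the points that no point dominates.*

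All comparisons can be expressed by the signed gap
$$g(i,j)=\max_d\,(y_i^d-y_j^d).$$
The gap functions of Auer et al. (2016) are its positive and negative parts, $M(i,j)=\max\{0,g(i,j)\}$ and $m(i,j)=\max\{0,-g(i,j)\}$. The distance of $i$ from the front is $\Delta_i^*=\max_{j\in P^*}m(i,j)$.

For each $i$, fix a point $i^*\in P^*$ minimizing $g(i,\cdot)$ over $P^*$. Since there are finitely many points, $i\preceq j$ for some $j\in P^*$, so the minimum is at most $0$. Thus
$$i\preceq i^*\qquad\text{and}\qquad g(i,i^*)=-\Delta_i^*. \tag{1}$$

The gap of a point $i\notin P^*$ is $\Delta_i=\Delta_i^*$. For $i\in P^*$ it is $\Delta_i=\min\{\Delta_i^+,\Delta_i^-\}$, where
$$\Delta_i^+=\min_{j\in P^*\setminus\{i\}}\min\{M(i,j),M(j,i)\},\qquad \Delta_i^-=\min_{j\notin P^*}\,[M(j,i)+2\Delta_j^*],$$
and $\min\emptyset=\infty$. In particular,
$$\Delta_i\le M(j,i)+2\Delta_j^*\qquad\text{for all } i\in P^* \text{ and } j\ne i. \tag{2}$$

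The hypothesis of the next lemma is symmetric in its two points, so the conclusion holds for both.

**Lemma 2.** *Let $k\ne\ell$, and let $\Delta_k^*$, $\Delta_\ell^*$ and $\min\{M(k,\ell),M(\ell,k)\}$ all be at most $r$. Then $\Delta_k\le3r$. If $D=1$, then $\Delta_k\le 2r$.*

*Proof.* Suppose $\Delta_k>3r$. Then $\Delta_k\ne\Delta_k^*$, so $k\in P^*$, and (2) gives
$$M(\ell,k)\ge\Delta_k-2\Delta_\ell^*>r.$$
As $M(\ell,\ell^*)=0$, this forces $\ell^*\ne k$. From $\ell\preceq\ell^*$ we then get
$$M(k,\ell)\ge M(k,\ell^*)\ge\Delta_k^+\ge\Delta_k>r.$$
Together the two displays contradict the hypothesis.

Likewise, $\Delta_k>2r$ gives $k\in P^*$ and $M(\ell,k)>0$, which is impossible for $D=1$. □

## 3 SETTING AND SUCCESS CONDITION

The $n$-th sample of point $i$ is a random vector $\mathbf X_{i,n}$ with mean $\boldsymbol y_i$. These vectors are independent, and each $X_{i,n}^d-y_i^d$ is 1-subgaussian. Coordinates of the same vector may be dependent.

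Given $\epsilon_0>0$, an output set $P$ satisfies the *success condition* (Success Condition 1 of Auer et al., 2016) if
$$P^*\subseteq P\qquad\text{and}\qquad\Delta_i^*\le\epsilon_0\ \text{ for all } i\in P.$$

## 4 ALGORITHM AND MAIN RESULT

The algorithm works in rounds on a set $A$ of active points. In round $n$ every active point has $n$ samples, so all active points share the confidence width
$$\beta_n=\sqrt{\frac{2\log(4KDn^2/\delta)}{n}}.$$
Let $\hat y_i^d$ be the current empirical means, and let $\hat g(i,j)=\max_d(\hat y_i^d-\hat y_j^d)$.

---

**Algorithm 1** (Auer et al., 2016)

Start with $A=\{1,\dots,K\}$ and $P=\emptyset$. For $n=1,2,\dots$, as long as $A\ne\emptyset$:

1. Draw one sample from every point of $A$.
2. $A_1\leftarrow\{i\in A\mid\forall j\in A:\ \hat g(i,j)\ge-2\beta_n\}$.
3. $P_1\leftarrow\{i\in A_1\mid\forall j\in A_1\setminus\{i\}:\ \hat g(i,j)\ge2\beta_n-\epsilon_0\}$.
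4. $P_2\leftarrow\{j\in P_1\mid\nexists i\in A_1\setminus P_1:\ \hat g(i,j)\le2\beta_n-\epsilon_0\}$.
5. $A\leftarrow A_1\setminus P_2$ and $P\leftarrow P\cup P_2$.

Return $P$.

---

The original formulation compares $\hat m=\max\{0,-\hat g\}$ and $\hat M_{\epsilon_0}=\max\{0,\hat g+\epsilon_0\}$ with $2\beta_n$. Since $\beta_n>0$, its tests are exactly those above, including ties.

**Theorem 3** (Auer et al., 2016, Theorem 4). *Let $\epsilon_0>0$, $\delta\in(0,1)$, and $\Delta_i^{\epsilon_0}=\max\{\Delta_i,\epsilon_0\}$. With probability at least $1-\delta$, Algorithm 1 stops, its output satisfies the success condition, and each point $i$ is sampled at most $\max\{1,T_i\}$ times, where*
$$T_i=\frac{4320}{(\Delta_i^{\epsilon_0})^2}\log\Big(\frac{12KD}{\delta\Delta_i^{\epsilon_0}}\Big).$$
*In particular, the total number of samples is at most $\sum_i\max\{1,T_i\}$.*

The original statement has $\sum_iT_i$. The maximum with $1$ only accounts for the first sample of each point. It has no effect when $\Delta_i^{\epsilon_0}\le12$, since then $T_i\ge30\log2$. For unrestricted gaps it cannot be omitted: if $K=2$, $D=1$ and the means differ by more than $24/\delta$, then both $T_i$ are negative.

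## 5 ANALYSIS OF ALGORITHM 1

Only the first lemma involves probability.

**Lemma 4.** *With probability at least $1-\delta$, in every round $n$ and for all active $i,j$,*
$$|\hat g(i,j)-g(i,j)|\le2\beta_n. \tag{3}$$

*Proof.* By Hoeffding's inequality, the average of $X_{i,1}^d,\dots,X_{i,n}^d$ differs from $y_i^d$ by more than $\beta_n$ with probability at most $2e^{-n\beta_n^2/2}=\delta/(2KDn^2)$. The sum over $i$, $d$ and $n$ is $\pi^2\delta/12<\delta$. Outside these events each difference $y_i^d-y_j^d$ is estimated within $2\beta_n$, and hence so is their maximum over $d$. □

From now on we assume (3). The next lemma yields correctness.

**Lemma 5.** *(a) Step 2 never removes a point of $P^*$.*

*(b) If $\Delta_i^*>\epsilon_0$ and $i\in A_1$ in round $n$, then $i\notin P_1$ and $\Delta_i^*\le4\beta_n$.*

*Proof.* (a) If $\hat g(i,j)<-2\beta_n$, then $g(i,j)<0$, so $j$ dominates $i$.

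(b) Suppose $i^*$ is active in round $n$, as it is for $n=1$. Then $i^*\in A_1$ by (a), and $i^*\ne i$ by (1). Step 2, (3) and (1) give
$$-2\beta_n\le\hat g(i,i^*)\le2\beta_n-\Delta_i^*<2\beta_n-\epsilon_0.$$
Hence $\Delta_i^*\le4\beta_n$, Step 3 gives $i\notin P_1$, and Step 4 gives $i^*\notin P_2$. So $i^*$ is active in round $n+1$. By induction, the argument applies for as long as $i\in A_1$. □

One bound now covers every point that remains active.

**Lemma 6.** *If $k$ is still active after round $n$, then $\Delta_k^{\epsilon_0}\le12\beta_n$. If $D=1$, then $\Delta_k^{\epsilon_0}\le8\beta_n$.*

*Proof.* The point $k\in A_1$ has failed the test of Step 3 or Step 4. So it is one of two distinct points $i,j\in A_1$ with
$$-2\beta_n\le\hat g(i,j)\le2\beta_n-\epsilon_0,$$
where the left inequality comes from Step 2. Comparing the two ends gives $\epsilon_0\le4\beta_n$. The right inequality and (3) give $M(i,j)\le4\beta_n$. Lemma 5(b) gives $\Delta_i^*,\Delta_j^*\le\max\{\epsilon_0,4\beta_n\}=4\beta_n$. Now apply Lemma 2 with $r=4\beta_n$. □

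*Proof of Theorem 3.* Since $\beta_n\to0$ and $\Delta_k^{\epsilon_0}>0$, the algorithm stops by Lemma 6. Points of $P^*$ can leave $A$ only by entering $P$, by Lemma 5(a). No point with $\Delta_i^*>\epsilon_0$ enters $P$, by Lemma 5(b). Thus the success condition holds.

It remains to check the constant. Suppose $k$ is sampled $n+1\ge2$ times, so that it is still active after round $n$. Put
$$x=KD/\delta,\qquad u=12/\Delta_k^{\epsilon_0},\qquad L=\log(4xn^2).$$
Then $\beta_n^2=2L/n$ and $T_k=15u^2\log(x^2u^2)$.

If $D\ge2$, then $x\ge4$ and Lemma 6 gives $u\beta_n\ge1$. If $D=1$, then $x\ge2$ and Lemma 6 gives $u\beta_n\ge3/2$. Either way, $u^2\ge n/(2L)$ and $x^{3/2}(u\beta_n)^2\ge6.36$. Therefore
$$x^2u^2=x^{3/2}(u\beta_n)^2\,\frac{e^{L/2}}{4L}\ \ge\ \frac{1.59}{L}\,e^{L/2}\ \ge\ e^{4L/15}.$$
The last step uses $e^t\ge et$, which gives $e^{7L/30}\ge7eL/30\ge L/1.59$. We conclude that
$$T_k\ \ge\ 15\cdot\frac{n}{2L}\cdot\frac{4L}{15}=2n\ \ge\ n+1.\qquad\square$$

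The clauses for $D=1$ in Lemmas 2 and 6 serve only to obtain the original constant when $x<4$. They can be skipped if $\delta\le1/2$.

**Remark 7.** *The two inequalities displayed in the proof of Lemma 2 have counterparts in Lemmas 15 and 14 of Auer et al. (2016), where they are applied to different classes of points. Their Lemma 14 claims $\Delta_k\le4\beta_n$ for every optimal $k\in A_1\setminus P_1$. Its proof replaces a suboptimal competitor of $k$ by an optimal point dominating that competitor, but this point may be $k$ itself.*

*The claim can then fail. Take $K=2$, $D=1$, $y_1-y_2=3\beta_1$ and $\epsilon_0<\beta_1/2$. The first round may give $\hat y_1-\hat y_2=3\beta_1/2$ within the confidence bounds. Then $1\in A_1\setminus P_1$, although $\Delta_1=6\beta_1$. The theorem is unaffected, and Lemma 2 needs no extra case for this, because its first inequality rules out $\ell^*=k$ before the second is used.*

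## References

Peter Auer, Chao-Kai Chiang, Ronald Ortner, and Madalina M. Drugan. Pareto front identification from stochastic bandit feedback. In *AISTATS*, 2016.

Efe Mert Karagözlü, Yaşar Cahit Yıldırım, Çağın Ararat, and Cem Tekin. Learning the Pareto set under incomplete preferences: Pure exploration in vector bandits. In *AISTATS*, 2024.

Wonyoung Kim, Garud Iyengar, and Assaf Zeevi. Learning the Pareto front using bootstrapped observation samples. arXiv:2306.00096, 2023.

Cyrille Kone, Emilie Kaufmann, and Laura Richert. Adaptive algorithms for relaxed Pareto set identification. In *NeurIPS*, 2023. arXiv:2307.00424.

Cyrille Kone, Emilie Kaufmann, and Laura Richert. Bandit Pareto set identification: The fixed budget setting. In *AISTATS*, 2024. arXiv:2311.03992.

Cyrille Kone, Emilie Kaufmann, and Laura Richert. Bandit Pareto set identification in a multi-output linear model. In *AISTATS*, 2025. arXiv:2507.04255.

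Mohammad Shahverdikondori, Mohammad Reza Badri, and Negar Kiyavash. Best group identification in multi-objective bandits. arXiv:2505.17869, 2025.

Liang Twist Shan, Jiahao Ai, and Zhimei Ren. Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447, 2026.
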